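# Learning a Mixture of Diffusion Models from Unlabeled Cascades in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

False and legitimate stories spread differently over the same social network, and labels that tell them apart are expensive. Sharma, He, Seo and Liu (2020) modeled this by a mixture of Independent Cascade models (MIC) and asked whether it can be learned from unlabeled cascades. Their guarantee needs the entire live-edge graph of every cascade, including the part that the cascade never reached. We remove this assumption. For every fixed number of components, the law of an arbitrary MIC can be learned in total variation in polynomial time from edge-level feedback, which reveals only the edges leaving activated users. The graph, seed distribution, mixing weights and edge probabilities are unrestricted. In particular, the components need not be separated. The learned model predicts the outcome of every adaptive blocking intervention. It is not itself a mixture with the same number of components, and we show that finding one is NP-hard. For two components, it suffices to observe who activated whom, or only activation times if in-degrees are logarithmic.

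## 1 Introduction

Limiting the spread of misinformation requires a model of how it spreads. A single Independent Cascade (IC) model is a poor fit when users respond differently to different kinds of content. Sharma et al. (2020) therefore gave each kind of content its own edge probabilities and treated the kind of each cascade as hidden. They fitted the mixture by expectation maximization and used it to choose network interventions.

Their learnability theorem assumes that each sample shows, for every edge of the network, whether that edge would have transmitted the story. The samples then come from a mixture of product distributions, and the algorithm of Feldman, O'Donnell and Servedio (2008) applies. A cascade, however, says nothing about the edges leaving users it did not reach.

The missing edges are not missing independently. Whether an edge is seen depends on other edges, and through them on the hidden type. On a path with edges $e,f$, the observed success rate of $f$ is $\sum_j\pi^jp^j_ep^j_f/\sum_j\pi^jp^j_e$, so even its first moment is unavailable. In a general graph, this bias involves exponentially many paths. We show that the mixture can nevertheless be learned in polynomial time.

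### 1.1 Contributions and Outline

- We learn any $k$-component MIC on $n$ nodes and $m$ edges to total variation error $\epsilon$ in time $((n+m)/\epsilon)^{\mathrm{poly}(k)}$, from unlabeled cascades with edge-level feedback (Theorem 1).
- We explain the form of this guarantee. No short list of candidates can in general contain the components, and fitting a three-component MIC is NP-hard (Section 4).
- For two components, we obtain the same guarantee from weaker observations (Theorem 2).
- The learned model evaluates all blocking interventions at once. Under independent seeding, we also recover a short list containing the influence function of each component (Section 6).

## 2 Related Work

A single IC model can be learned efficiently from timed cascades (Netrapalli and Sanghavi 2012; Narasimhan, Parkes and Singer 2015). For mixtures, the closest work besides Sharma et al. is that of Hoffmann et al. (2020). They recover two components from single-source cascades, under conditions on separation, minimum edge probability and graph structure. They observe only infections of inactive users, which is less than Theorem 1 needs and is the setting of Theorem 2(a). We learn the law rather than the parameters, and Theorem 1 allows any number of components with none of these conditions.

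Fully observed mixtures of $k$ product distributions on $m$ bits can be learned in time $(m/\epsilon)^{O(k^3)}$ (Feldman et al. 2008), improved to $(m/\epsilon)^{O(k^2)}$ by Chen and Moitra (2019). This is the case of our problem in which every node is a seed. Identification results for mixtures of Bayesian networks assume bounded degree and separation (Gordon et al. 2023). For Markov chains, Kausik, Tan and Tewari (2023) assume mixing and separation.

We use three known tools. Cancelling components by products of affine factors is standard for product mixtures (see Chen and Moitra 2019; Gordon et al. 2021). Our final stage is multiaccuracy boosting (Trevisan, Tulsiani and Vadhan 2009; Hébert-Johnson et al. 2018) over predictors that may abstain (Freund et al. 1997). We also use the inequality of Harris (1960). The new ingredient is a structural result on cascade likelihoods, Lemmas 3 and 4, which lets these tools work under selection bias.

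## 3 Diffusion Mixture Model

**Independent Cascade (IC) Model:** Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges, and put $N=n+m$. The tail of $e=(u,v)$ is $\operatorname{tail}(e)=u$. Each edge is independently *live* ($x_e=1$) with probability $p_e$, and otherwise *dead* ($x_e=0$). A seed set $S$ activates the nodes reachable from it along live edges (Kempe, Kleinberg and Tardos 2003). Their expected number is the influence $\sigma_p(S)$.

**Cascade:** The *record* of a cascade consists of $S$ and the values $x_e$ of all edges with an activated tail. It includes attempts on users who are already active. This is the usual edge-level, or semi-bandit, feedback of influence maximization (Golovin and Krause 2011; Wen et al. 2017). A record is determined by $S$ and its successful attempts, so an unknown $G$ may be replaced by the complete graph.

### 3.1 Mixture of Independent Cascade (MIC)

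An MIC has $k\ge2$ types, with weights $\pi^j\ge0$ summing to one and edge probabilities $p^j\in[0,1]^E$. Zero weights are allowed, so $k$ need only be an upper bound. Each sample is generated as follows.

1. A seed set $S$ is drawn from an unknown distribution $\mathbb P$ on subsets of $V$.
2. A hidden type $j$ is drawn from $\pi$, independently of $S$.
3. The vector $x$ is drawn according to $p^j$, and the record is revealed.

**Problem Formulation:** Let $D_S$ be the law of the record given $S$. From independent unlabeled records, construct laws $\hat D_S$ such that

$$\mathbb E_{S\sim\mathbb P}\; d_{\mathrm{TV}}(\hat D_S,D_S)\le\epsilon. \tag{1}$$

The distribution $\mathbb P$ may have exponentially large support, so (1) requires generalization to unseen seed sets.

## 4 Diffusion Analysis

Two questions determine what a general theorem can promise:

- Can the components be recovered, at least within a short list?
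- Can the hypothesis be an MIC with $k$ components?

Both answers are positive for complete live-edge graphs. Both are negative for cascades.

**Proposition 1.** *For $k=2$, a list may need $2^{\Omega(m)}$ entries before one of them estimates the influence of type 1 with error below $1/2$ on three quarters of the seed distribution. This holds for any number of samples.*

*Proof.* Take $m$ disjoint edges, equal weights, and one uniformly random tail as the seed. Give each edge the probabilities $(p^1_e,p^2_e)=(0,1)$ or $(1,0)$. All $2^m$ models have the same law. One candidate serves at most $\sum_{r\le m/4}\binom mr\le 2^{0.82m}$ of them. ∎

**Proposition 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no $\mathrm{poly}(N/\epsilon)$-time algorithm learns every three-component MIC in the sense of (1) and outputs a three-component MIC.*

*Proof.* We reduce from 3-coloring, as Peeters (1996) did for matrix completion. Let $H$ be a graph without isolated vertices. Create one edge $e_u=(u,u')$ for each vertex $u$, and let $S$ be a uniformly random edge $\{u,v\}$ of $H$.

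A proper coloring defines an MIC with equal weights, where $p^j_{e_u}$ is 1 if $u$ has color $j$ and 0 otherwise. Its outcomes "only $e_u$ live", "only $e_v$ live" and "neither live" are equally likely. We can therefore sample it without knowing the coloring.

Suppose $(\hat\pi,\hat p)$ satisfies (1) with $\epsilon=1/(200|E(H)|)$. Its error on each seed pair is then at most $1/200$. Color $u$ by a type maximizing $\hat\pi^j\hat p^j_{e_u}$. This maximum is at least $1/10$. If adjacent vertices shared a color, both of their edges would be live with probability at least $1/100$, a contradiction. ∎

## 5 Unsupervised Diffusion Network Inference

We first reduce the problem to predicting one edge at a time, and then construct the predictor.

### 5.1 PAC-Learnability Reduction

Fix an order on $E$. *Explore* a cascade by repeatedly revealing the first unrevealed edge whose tail is reachable from $S$ along revealed live edges. The exploration ends having revealed exactly the record.

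A *history* $h$ consists of $S$ and the outcomes $h_e$ revealed so far. Let $e(h)$ be the next edge. If there is none, put $e(h)=\bot$, with $x_\bot=0$ and $p^j_\bot=0$.

To form a training pair $(h,y)$, draw a record and a uniform $t\in\{0,\dots,m-1\}$. Let $h$ be the history after $t$ steps, or the final history if the exploration ends sooner. Let $y=x_{e(h)}$. For a probability $p$, write $p(1)=p$ and $p(0)=1-p$. By Bayes' rule,

$$q(h):=\mathbb E[y\mid h]=\frac{\sum_j\ell_j(h)\,p^j_{e(h)}}{\sum_j\ell_j(h)},\qquad \ell_j(h):=\pi^j\prod_{e\in h}p^j_e(h_e). \tag{2}$$

A predictor $f$ with values in $[0,1]$ defines laws $\hat D_S$: run the exploration and make the next edge live with probability $f(h)$. Coupling this process with the true one until they first differ gives

$$\mathbb E_S\,d_{\mathrm{TV}}(\hat D_S,D_S)\le m\,\mathbb E|f(h)-q(h)|. \tag{3}$$

**Theorem 1.** *Given $G$, $k$ and $\epsilon,\delta\in(0,1/2)$, Algorithm 1 uses $(N/\epsilon)^{O(k^9)}\log(1/\delta)$ time and unlabeled records. For every MIC with at most $k$ components and every seed distribution, its output satisfies (1) with probability at least $1-\delta$. Each $\hat D_S$ can be sampled and evaluated in time $(N/\epsilon)^{O(k^9)}$.* (Proof in the Appendix.)

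### 5.2 Parameter Estimation

**Notation:** Let $P_j$ be the law of $(S,x)$ under type $j$. Write $U\leadsto_F v$ if $v$ is reachable from $U$ by a possibly empty path of live edges outside $F$. We abbreviate $F\cup\{e\}$ to $F+e$.

A history *witnesses* an event if every $(S,x)$ consistent with it satisfies the event. For $U\subseteq S$, let $h_U$ consist of the revealed edges whose tails are reachable from $U$ along revealed live edges. Every edge has a *status* in $h_U$: live, dead or absent.

The constants are

$$\xi=\frac{\epsilon}{6mN^{14k^5}},\qquad \beta=\frac{\xi^2}{4kN^{3k}},\qquad \tau=\frac{\xi\beta}{100m},$$

$$a_r=\beta(\beta/4)^r,\qquad \gamma=\beta a_k^k,\qquad \zeta=\frac{\gamma\tau^{k+1}}{4k+4}.$$

**Probes:** For $|U|<k$ and $|F|\le k$, define the events

$$Z(U,F)=\{U\subseteq S,\ \text{and } U\leadsto_F\operatorname{tail}(e)\text{ for all }e\in F\},$$

$$Z(*,F)=\{S\leadsto_F\operatorname{tail}(e)\text{ for all }e\in F\}.$$

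Each probe can be decided from the record. When it holds, the record contains $x_F$. Since a probe does not depend on $x_F$, conditioning on it changes the weights of the types but leaves $x_F$ unbiased within each type.

The *basic events* are the following, with $|U|<k$ and $|F|\le k$:

$$\{x_e=b\},\qquad \{U\subseteq S\},\qquad \{U\leadsto_F v\},\qquad Z(*,F).$$

There are at most $N^{3k}$ of them.

**Filters:** A *filter* on a set $W$ of fewer than $k$ edges is a function $\Phi(x)=\prod_{w\in W}\pm(x_w-b_w)$ with $b_w\in[0,1]$. It is a *grid filter* if each $b_w$ is a multiple of $\zeta$. For a grid filter $\Phi$, and for $U$ a node set or the symbol $*$, put

$$\theta^{U,\Phi}_e=\frac{\hat{\mathbb E}[\mathbf 1_{Z(U,W+e)}\,\Phi\,x_e]}{\hat{\mathbb E}[\mathbf 1_{Z(U,W+e)}\,\Phi]},\qquad\text{clipped to }[\tau,1-\tau]. \tag{4}$$

Here $\hat{\mathbb E}$ is an empirical mean. If $e\in W$ or the denominator is not positive, use the value $1/2$.

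**Derivation and algorithm:** By Proposition 1, we cannot expect any one vector $\theta$ to describe a type everywhere. Instead we build many partial functions, called *estimators*, each intended to approximate some $\ell_i$ on some histories.

A *zero estimator* has value 0 and is defined on the histories that witness a given basic event.

A *product estimator* is specified by:

- a set $U$ of fewer than $k$ nodes;
- grid filters $\Phi$ on an edge set $X$ and $\Psi$ on an edge set $W$;
- prescribed statuses for at most $4k$ edges;
- a constant $\kappa\in[\beta^{m+1},\tau^{-m}]$ that is an integer power of $1+\xi/20$.

It is defined at $h$ if $h$ witnesses $Z(U,X)$ and $h_U$ has the prescribed statuses. Its value is

$$\lambda(h)=\kappa\prod_{e\in h_U}\theta^{U,\Psi}_e(h_e)\prod_{e\in h\setminus h_U}\theta^{*,\Phi}_e(h_e). \tag{5}$$

An *expert* $g$ consists of estimators $\lambda_1,\dots,\lambda_k$, an element $e\in E\cup\{\bot\}$, and multiples $c_1,\dots,c_k\in[0,1]$ of $\tau$. It is defined at $h$ if $e(h)=e$ and every $\lambda_i$ is defined at $h$. Following (2), it predicts

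$$g(h)=\frac{\sum_i\lambda_i(h)c_i}{\sum_i\lambda_i(h)},\qquad\text{with }0/0=0.$$

Given a predictor $f$, let $u_{f,g}(h)=\operatorname{sgn}(g(h)-f(h))$ where $g$ is defined, and $0$ elsewhere. Put

$$T(f,g)=\mathbb E\big[(y-f(h))\,u_{f,g}(h)\big].$$

> **Algorithm 1. MIC: Learning the Cascade Law**
>
> **Input:** unlabeled records. **Output:** a predictor $f$.
>
> 1. Estimate the probability of $Z\cap\{x_F=b\}$ to within $\zeta/2^k$, for every probe $Z$ on $F$ and every $b\in\{0,1\}^F$.
> 2. Compute the vectors (4), enumerate all experts, and set $f\equiv1/2$.
> 3. From fresh training pairs, estimate every $T(f,g)$ to within $\xi$.
> 4. If all estimates are below $2\xi$, return $f$.
> 5. Otherwise choose $g$ with estimate at least $2\xi$. Replace $f$ by $f+\xi u_{f,g}$, clipped to $[0,1]$, and go to step 3.

The idea of the analysis is as follows. A suitable filter cancels some types. Then (4) is accurate for type $i$ on every edge that can be probed and on which the surviving types agree. An edge on which they disagree can be added to the filter, cancelling one more type.

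Inside $h_U$, we add only edges that did not transmit there, so removing them disconnects nothing in $h_U$. When no such edge remains, the edges we cannot estimate have one of only polynomially many joint outcomes. The constant $\kappa$ absorbs their contribution. An estimator can be refined in this way only a bounded number of times, and this bounded depth makes boosting succeed.

**Relaxation:** For two types, as in the fake and true news setting, attempts on already active users need not be observed. In the next theorem, $D_S$ denotes the law of the weaker observation.

**Theorem 2.** *Every two-component MIC, with any seed distribution, can be learned in the sense of (1) with probability at least $1-\delta$:*

*(a) in time $\mathrm{poly}(N/\epsilon)\log(1/\delta)$, from the seeds and the successful attempts on inactive users at each time step;*

*(b) in time $\mathrm{poly}(2^\Delta N/\epsilon)\log(1/\delta)$, from activation times alone, if $G$ is known and has in-degree at most $\Delta$.*

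(Proof in the Appendix.)

## 6 Influence and Intervention Analysis

**Node and Edge Interventions:** A *blocking rule* watches the attempts of a running cascade. At any time it may remove nodes or edges, or stop the cascade.

**Corollary 1.** *Let $\sigma^R(S)$ and $\hat\sigma^R(S)$ be the expected cascade sizes under a blocking rule $R$ in the true and learned models. If (1) holds for records, then*

$$\mathbb E_{S\sim\mathbb P}\ \sup_R|\hat\sigma^R(S)-\sigma^R(S)|\le n\epsilon.$$

*Proof.* Every edge attempted under $R$ belongs to the record of the unblocked cascade. The final size is therefore a function of that record and the rule's own randomness, with values in $[0,n]$. ∎

**Influence of Each Type:** When the seeds cover the network well, the components themselves can be listed.

**Corollary 2.** *Given $\gamma_0\in(0,1)$, a list of IC models can be computed from unlabeled records in time $(N/(\gamma_0\epsilon))^{O(k^2)}\log(1/\delta)$, such that the following holds with probability at least $1-\delta$. For every type $i$ with $\pi^iP_i(Z(*,F))\ge\gamma_0$ for all $|F|\le k$, some listed $\theta$ satisfies $|\sigma_\theta(S')-\sigma_{p^i}(S')|\le\epsilon$ for all $S'\subseteq V$.* (Proof in the Appendix.)

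If nodes are seeded independently with probabilities at least $\rho$, the condition holds whenever $\pi^i\rho^k\ge\gamma_0$. The case $\rho=1$ is the setting of the theorem of Sharma et al.

## 7 Conclusion

For a fixed number of types, mixtures of independent cascades can be learned in polynomial time from the edges that the cascades reach. No labels, separation, degree bound or seed coverage are needed. This remains true on instances where the components are unidentifiable or NP-hard to fit.

### 7.1 Discussion and Future Work

The exponent in Theorem 1 is large, and the algorithm is not intended for practical use as stated. Some growth with $k$ is unavoidable for statistical query algorithms, even when every node is a seed (Chen and Moitra 2019).

Theorem 1 predicts cascades but does not say which are fake. In the example of Proposition 1, that is impossible without labels. For $k\ge3$, the theorem also relies on attempts on already active users. We leave open whether it extends to the weaker observations of Theorem 2.

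## Appendix

### A. Proof for Theorem 1

We use the following inequality.

**Harris' inequality (Harris 1960).** *Under a product measure on $\{0,1\}^E$, increasing events $A_1,\dots,A_r$ satisfy $\Pr[\bigcap_s A_s]\ge\prod_s\Pr[A_s]$.*

Assume that all estimates in steps 1 and 3 have the stated accuracy. Appendix B accounts for this. The objects defined below depend on the true model and are used only in the analysis.

#### A.1 Ranked experts suffice

**Lemma 1.** *Let $\mathcal G$ be a set of at most $\Gamma$ experts, each with a rank in $\{0,\dots,L-1\}$. Let $\Omega$ be a set of histories of probability at least $1-\xi$. Suppose that at every $h\in\Omega$:*

- *some member of $\mathcal G$ is defined;*
- *among the members defined at $h$, each one of highest rank is within $\xi$ of $q(h)$.*

*If $f$ takes values in $[0,1]$ and $T(f,g)\le3\xi$ for all $g\in\mathcal G$, then $\mathbb E|f-q|\le6\xi(\Gamma+1)^L$.*

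*Proof.* Let $\Omega_s$ be the part of $\Omega$ where the highest defined rank is $s$. Put

$$M_s=\sum_{s'\ge s}\mathbb E\big[|q-f|\mathbf 1_{\Omega_{s'}}\big],\qquad M_L=0.$$

Let $g\in\mathcal G$ have rank $s$. On $\Omega_s\cap\operatorname{dom}g$ we have $|g-q|\le\xi$, and therefore $(q-f)u_{f,g}\ge|q-f|-2\xi$. The rest of $\operatorname{dom}g$ lies outside $\Omega$ or in sets $\Omega_{s'}$ with $s'>s$. Hence

$$3\xi\ge T(f,g)\ge\mathbb E\big[|q-f|\mathbf 1_{\Omega_s\cap\operatorname{dom}g}\big]-2\xi-\xi-M_{s+1}.$$

The domains of the rank-$s$ experts cover $\Omega_s$. Summing over them gives $M_s-M_{s+1}\le\Gamma(M_{s+1}+6\xi)$, that is,

$$M_s+6\xi\le(\Gamma+1)(M_{s+1}+6\xi).$$

Iterate this inequality and use $\mathbb E|f-q|\le M_0+\xi$. ∎

It remains to find such a family. In A.2–A.4 we fix a type $i$.

#### A.2 Isolating a type

We define *isolating sequences* $W$ of edges inductively, each with a set $J(W)$ of surviving types and a filter $\Phi_W$. The empty sequence is isolating, with $J=\{1,\dots,k\}$ and $\Phi=1$.

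An edge $e\notin W$ *splits* an isolating sequence $W$ if $|p^j_e-p^i_e|>\tau$ for some $j\in J(W)$. In that case $W+e$ is isolating, and its filter is obtained as follows.

- If $\max_{j\in J(W)}p^j_e>p^i_e+\tau$, let $b$ be this maximum and multiply $\Phi_W$ by $b-x_e$.
- Otherwise let $b=\min_{j\in J(W)}p^j_e$ and multiply $\Phi_W$ by $x_e-b$.

In both cases put $J(W+e)=\{j\in J(W):p^j_e\ne b\}$.

Each step removes a type and keeps $i$, so $|W|\le k-1$. The edges are independent within each type, so

$$\mathbb E_j\Phi_W=0\ \ (j\notin J(W)),\qquad \mathbb E_j\Phi_W\ge0\ \ (j\in J(W)),\qquad \mathbb E_i\Phi_W\ge\tau^k. \tag{6}$$

Let $\theta^{U,W}$ denote the vector (4) for the grid filter obtained by rounding down the constants of $\Phi_W$.

**Lemma 2.** *Let $W$ be isolating, and suppose $e\notin W$ does not split it. Let $U$ be $*$ or a set of fewer than $k$ nodes. If $\pi^iP_i(Z(U,W+e))\ge\gamma$, then $|\theta^{U,W}_e-p^i_e|\le3\tau$.*

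*Proof.* Write $Z=Z(U,W+e)$ and $\mu_j=\pi^jP_j(Z)\,\mathbb E_j\Phi_W$. Given the type, $Z$ is independent of $x_{W+e}$. Thus

$$\frac{\mathbb E[\mathbf 1_Z\Phi_Wx_e]}{\mathbb E[\mathbf 1_Z\Phi_W]}=\frac{\sum_j\mu_jp^j_e}{\sum_j\mu_j}.$$

By (6), this is a weighted average over $J(W)$, so it is within $\tau$ of $p^i_e$. Its denominator is at least $d=\gamma\tau^k$.

Filters are bounded by 1 in absolute value. Sampling and rounding therefore change the numerator and the denominator by at most $(k+1)\zeta=\tau d/4$ each. This changes the ratio by at most $\tau$. Clipping adds at most another $\tau$. ∎

#### A.3 Bottleneck edges have few outcomes

A basic event $A$ is *rare* if $\pi^iP_i(A)<\beta$. A history is *typical* (for $i$) if it witnesses no rare basic event. In particular, a typical history $h$ satisfies

$$\pi^i\ge\beta,\qquad p^i_e(h_e)\ge\beta\quad\text{for all }e\in h. \tag{7}$$

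Fix $U$ with $|U|<k$. An isolating sequence $W$ of length $r$ is *admissible* for $U$ if

$$P_i(U\leadsto_W\operatorname{tail}(w))\ge a_r\quad\text{for every }w\in W.$$

For an admissible $W$, the *bottlenecks* of $w\in W$ are

$$B(w)=\{e\notin W:\ P_i(U\leadsto_{W+e}\operatorname{tail}(w))<a_{r+1}\}.$$

Put $B(W)=\bigcup_{w\in W}B(w)$. We say that $h_U$ *avoids* $W$ if no edge of $W$ is live in $h_U$.

**Lemma 3.** *For each $w\in W$, there is a family of at most $2(m+1)$ assignments of statuses to $B(w)$ with two properties.*

1. *If $h$ is typical, $U\subseteq S$ and $h_U$ avoids $W$, then the statuses of $B(w)$ in $h_U$ form a member of the family.*
2. *Each member is distinguished from all the others by the statuses of at most three edges.*

*Proof.* Let $v=\operatorname{tail}(w)$, and let $e,e'\in B(w)$ be distinct. With $P_i$-probability at least $a_r-2a_{r+1}\ge a_r/2$, there is a live path from $U$ to $v$ avoiding $W$, and every such path uses both $e$ and $e'$.

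On a simple path, one of the two edges comes later. Consider the part of the path that starts with that edge. After possibly exchanging the names of the edges, we obtain

$$P_i(\{\operatorname{tail}(e')\}\leadsto_{W+e}v)\ge a_r/4.$$

Fix one such order for each pair and write $e\prec e'$. This relation need not be transitive. Harris' inequality gives

$$P_i(U\leadsto_{W+e}\operatorname{tail}(e'))\cdot\frac{a_r}{4}\le P_i(U\leadsto_{W+e}v)<a_{r+1}=\frac{\beta a_r}{4}.$$

So the basic event $U\leadsto_{W+e}\operatorname{tail}(e')$ is rare.

Let $h$ be as in property 1, and suppose $e'\in h_U$. There is a revealed live path from $U$ to $\operatorname{tail}(e')$. It lies in $h_U$, so it avoids $W$. Since $h$ is typical, the path must use $e$. Thus the statuses obey the rule

$$e\prec e'\text{ and }e'\text{ not absent}\quad\Longrightarrow\quad e\text{ live}. \tag{8}$$

Take the family of all assignments obeying (8). Their live sets are nested. Indeed, suppose $e$ is live only in the first of two assignments and $e'$ only in the second. Then both $e\prec e'$ and $e'\prec e$ contradict (8). So there are at most $m+1$ live sets.

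Suppose an assignment has live set $A$ and a dead edge $d$. By (8), every predecessor of $d$ is live and no successor of $d$ is live. Hence $A=\{e:e\prec d\}$. Distinct edges have distinct predecessor sets, so $A$ determines the only edge $d_A$, if any, that can be dead. This gives at most $2(m+1)$ assignments.

To identify an assignment with live set $A$, use the following edges when they exist: one edge of $A$ outside the next smaller live set, one edge of the next larger live set outside $A$, and $d_A$. ∎

A *pattern* for $W$ assigns statuses to $W\cup B(W)$ so that no edge of $W$ is live and each restriction to $B(w)$ belongs to the family of Lemma 3. Its *signature* consists of the statuses of $W$ and of the identifying edges, at most $4k$ edges in total.

If $h$ is typical, $U\subseteq S$ and $h_U$ matches the signature, then $h_U$ avoids $W$. By Lemma 3, it then matches the whole pattern.

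#### A.4 Estimating the likelihood of one type

Let $W$ be admissible for $U$, with length $r$. Call an edge $e\notin W\cup B(W)$ *open* if $P_i(U\leadsto_W\operatorname{tail}(e))\ge\beta$. A simple path ending at $\operatorname{tail}(e)$ does not use $e$. Therefore, for every open $e$,

$$P_i(U\leadsto_{W+e}\operatorname{tail}(w))\ge a_{r+1}\quad\text{for all }w\in W+e. \tag{9}$$

Let $I(W)$ be the set of open edges that split $W$.

We now designate the *good* estimators for type $i$. The zero estimator of each rare basic event is good and has rank $k^2$. There is also one good product estimator for each choice of:

- an isolating sequence $X$ and a node set $U$ with $|U|=|X|$;
- a sequence $W$ admissible for $U$;
- a pattern $\alpha$ for $W$.

This estimator has rank $k|X|+|W|<k^2$. It uses the rounded filters of $X$ and $W$, and it prescribes the signature of $\alpha$. Its constant $\kappa$ is the allowed value nearest in logarithm to

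$$\kappa^*=\pi^i\prod_{e\text{ not absent in }\alpha}\frac{p^i_e(\alpha_e)}{\theta^{U,W}_e(\alpha_e)}\ \prod_{e\in I(W)}\frac{p^i_e}{\theta^{U,W}_e}. \tag{10}$$

If $\kappa^*=0$, the constant is arbitrary.

There are at most $N^{k-1}$ choices for each of $U$, $X$ and $W$, and at most $(4m+4)^{k-1}\le N^{3k-3}$ patterns. Including the zero estimators, at most $N^{6k}$ estimators are good for $i$.

**Lemma 4.** *At every history $h$, some good estimator is defined. Let $\lambda$ be any one of highest rank among them. If $h$ is not typical, then $\lambda(h)=0$. If $h$ is typical, then $|\ln(\lambda(h)/\ell_i(h))|\le\xi/8$.*

*Proof.* The estimator with $U=X=W=\emptyset$ is defined everywhere. If $h$ is not typical, a good zero estimator is defined at $h$, and it outranks every product estimator.

Suppose $h$ is typical. Then $\lambda$ is a product estimator, with data $(U,X,W,\alpha)$. We examine the factors of (5) in three groups.

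*Edges outside $h_U$.* Let $e\in h\setminus h_U$. Let $R$ be the set of nodes reachable from $U$ along revealed live edges. Since $h$ witnesses $Z(U,X)$, all tails of $X$ lie in $R$. The tail of $e$ does not, so $e\notin X$.

There is a simple revealed live path from some seed $s$ to $\operatorname{tail}(e)$. It contains no node of $R$, since otherwise $\operatorname{tail}(e)$ would lie in $R$. Hence $s\notin U$, and the path uses no edge of $X+e$.

The revealed live paths from $U$ to the tails of $X$ that avoid $X$ stay inside $R$. They therefore avoid $e$ as well. Consequently $h$ witnesses that $U+s$ reaches every tail of $X+e$ while avoiding $X+e$.

If $e$ split $X$, the good estimator with node set $U+s$, sequence $X+e$ and empty $W$ would be defined at $h$. Its rank $k(|X|+1)$ would exceed that of $\lambda$. So $e$ does not split $X$.

Moreover, $h$ witnesses the basic event $Z(*,X+e)$, so $\pi^iP_i(Z(*,X+e))\ge\beta\ge\gamma$. Lemma 2 gives $|\theta^{*,X}_e-p^i_e|\le3\tau$.

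*Edges of $W\cup B(W)\cup I(W)$.* Since $h_U$ matches the signature of $\alpha$, it avoids $W$ and matches all of $\alpha$.

We claim that every $e\in I(W)$ is live in $h_U$. Otherwise $h_U$ avoids $W+e$. This sequence is isolating, and by (9) it is admissible. By Lemma 3, $h_U$ induces a pattern for $W+e$. The corresponding good estimator, with the same $U$ and $X$, is defined at $h$ and has higher rank than $\lambda$. This is a contradiction.

The edges of $h_U$ in this group, with their outcomes, are therefore exactly those appearing in (10). By (7) and the clipping in (4), $\kappa^*\in[\beta^{m+1},\tau^{-m}]$. Thus $|\ln(\kappa/\kappa^*)|\le\xi/20$.

*The remaining edges of $h_U$.* Let $e$ be such an edge. Since $h_U$ avoids $W$, the history witnesses $U\leadsto_W\operatorname{tail}(e)$. This event is not rare, so $e$ is open. Since $e\notin I(W)$, it does not split $W$.

The history also witnesses $U\subseteq S$, so $\pi^i\,\mathbb P(U\subseteq S)\ge\beta$. Using the independence of $S$ and $x$, inequality (9) and Harris' inequality, we get

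$$\pi^iP_i(Z(U,W+e))\ge\beta a_k^k=\gamma.$$

Lemma 2 gives $|\theta^{U,W}_e-p^i_e|\le3\tau$.

*Combining the groups.* Replacing $\kappa$ by $\kappa^*$ in (5) supplies the factor $\pi^i$ and makes the second group exact. By (7), every other factor has relative error at most $3\tau/\beta\le1/2$. Hence

$$|\ln(\lambda(h)/\ell_i(h))|\le\frac{\xi}{20}+\frac{6m\tau}{\beta}\le\frac{\xi}{8}.\qquad∎$$

#### A.5 Completing the proof

Call an expert *good* if each $\lambda_i$ is good for type $i$ and each $c_i$ is $p^i_e$ rounded down to a multiple of $\tau$. Its rank is the sum of the ranks of its estimators. The number $\Gamma$ of good experts and the number $L$ of ranks satisfy

$$\Gamma+1\le(m+1)N^{6k^2}+1\le N^{7k^2},\qquad L=k^3+1\le2k^3.$$

For each $i$, the probability that the type is $i$ and $h$ is not typical for $i$ is at most $N^{3k}\beta$. This is a union bound over the rare events. So the total posterior probability of the types for which $h$ is not typical has expectation at most $kN^{3k}\beta=\xi^2/4$.

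Let $\Omega$ be the set of histories where this posterior probability is at most $\xi/4$. By Markov's inequality, $\Pr[\Omega]\ge1-\xi$.

Fix $h\in\Omega$. By Lemma 4, some good expert is defined at $h$. Let $g$ be one of highest rank. Its estimators can be chosen independently, so each $\lambda_i$ has highest rank for its own type. Lemma 4 then shows that $g(h)$ differs from (2) in only three ways:

- It omits the types for which $h$ is not typical, at a cost of at most $\xi/4$.
- It multiplies each remaining weight by a factor in $[\exp(-\xi/8),\exp(\xi/8)]$, at a cost of at most $\exp(\xi/4)-1\le\xi/2$.
- It rounds the probabilities of the next edge, at a cost of at most $\tau\le\xi/4$.

Thus $|g(h)-q(h)|\le\xi$, and the good experts satisfy the hypotheses of Lemma 1.

When Algorithm 1 stops, $T(f,g)\le3\xi$ for every expert. Lemma 1 gives

$$\mathbb E|f-q|\le6\xi N^{14k^5}=\epsilon/m,$$

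and (3) yields (1).

Finally, every update uses an expert with $T(f,g)\ge\xi$. Clipping cannot increase $|f-q|$, so the update decreases $\mathbb E(f-q)^2$ by at least $2\xi T(f,g)-\xi^2\ge\xi^2$. The algorithm therefore stops within $\xi^{-2}$ rounds. ∎

### B. Runtime Analysis

We may assume that $1/\epsilon$ is an integer, so all constants are rational. We have $1/\beta=(N/\epsilon)^{O(k^5)}$ and $1/\zeta=\beta^{-O(k^2)}$.

An estimator is specified by $O(k)$ nodes, edges, signs, statuses and grid values, and by one of $O(m\xi^{-1}\log(1/\tau))$ constants $\kappa$. There are therefore $\beta^{-O(k^3)}$ estimators and $M=\beta^{-O(k^4)}$ experts.

By Hoeffding's inequality, step 1 needs $O(4^k\zeta^{-2}k\log(N/\delta))$ records. Each round of step 3 needs $O(\xi^{-2}\log(M/(\xi\delta)))$ fresh records. With these sample sizes, all estimates are accurate with probability at least $1-\delta$.

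The predictor is stored as its list of at most $\xi^{-2}$ updates and is evaluated by replaying them. This gives the time bounds in Theorem 1.

### C. Proof for Theorem 2

In both observation models, a cascade is a sequence of at most $m$ tosses of distinct coins from a known set $\mathcal C$. The next coin $c(h)$ is determined by $S$ and the earlier outcomes.

- In (a), the coins are the edges. An edge is tossed when its tail has just been activated and its head is inactive.
- In (b), a coin is a pair $(v,Q)$, where $v$ is inactive and $Q\neq\emptyset$ is the set of its parents activated in the previous step. Its bias under type $j$ is $1-\prod_{u\in Q}(1-p^j_{uv})$. Here $|\mathcal C|\le n2^\Delta$.

Equations (2) and (3) hold with coins in place of edges. Put

$$\omega=(\epsilon/m)^2,\qquad \nu=\Big(\frac{\omega}{100(m+1)^2}\Big)^2,\qquad K=(m+1)\ln(1/\nu).$$

Move the mixing weight and all coin biases to the nearest points of $[\nu,1-\nu]$, and let $\tilde q$ be (2) for the resulting model. The law of $(h,y)$ changes by at most $(m+1)\nu$ in total variation. Hence

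$$\mathbb E|q-\tilde q|\le4(m+1)\nu\le\frac{\omega}{25K}.$$

Let $\psi(h)$ be the vector consisting of the constant 1 and the indicators of the (coin, outcome) pairs in $h$. The posterior log-odds $\Lambda(h)$ of the modified model is linear in $\psi(h)$. Its coefficients are at most $\ln(1/\nu)$ in absolute value, and $|\Lambda|\le K$. Where the next coin is $c$, we have $\tilde q=Q_c(\Lambda)$ for a monotone 1-Lipschitz function $Q_c$.

For each coin $c$ (including $\bot$) and each $v\in[0,1]$, define a function $g_{c,v}$ as follows.

- If $Q_c(t)=v$ for some $|t|\le K$, put $g_{c,v}=\pm(\Lambda-t)$, with the plus sign if $Q_c$ is nondecreasing.
- Otherwise let $g_{c,v}$ be the constant sign of $Q_c-v$ on $[-K,K]$.

In either case $(\tilde q-v)g_{c,v}\ge(\tilde q-v)^2$ wherever $c(h)=c$. Also $|g_{c,v}|\le2K$, and its coefficients in $\psi$ have total absolute value at most $4|\mathcal C|K$.

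Let $\bar f$ be $f$ rounded down to a multiple of $\omega/(100K)$. Let $C=(|\mathcal C|+1)(1+100K/\omega)$, which bounds the number of pairs $(c(h),\bar f(h))$. Run steps 3–5 of Algorithm 1 from $f\equiv1/2$, with $\xi$ replaced by $\eta=\omega/(100\,C|\mathcal C|K)$ and with the test functions

$$\pm\,\mathbf 1\{c(h)=c,\ \bar f(h)=v\}\,\psi_a(h)$$

in place of $u_{f,g}$. As before, the procedure stops within $\eta^{-2}$ rounds. At that point every test has correlation at most $3\eta$ with $y-f$.

Put $g(h)=g_{c(h),\bar f(h)}(h)$. Then

$$\mathbb E(\tilde q-\bar f)^2\le\mathbb E[(q-f)g]+2K\,\mathbb E\big[|q-\tilde q|+|f-\bar f|\big]\le12\eta\,C|\mathcal C|K+\frac{\omega}{10}\le\frac\omega4.$$

It follows that $\mathbb E|q-f|\le\sqrt\omega/2+\omega/20\le\epsilon/m$, and (3) gives (1). The number of tests and $1/\eta$ are polynomial in $|\mathcal C|m/\epsilon$, which gives the stated running times. ∎

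### D. Proof for Corollary 2

Lemma 2 uses only the relation between $\zeta$, $\gamma$ and $\tau$. We may therefore apply it with $\gamma=\gamma_0$ and $\tau=\epsilon/(3mn)$.

Run step 1. For each grid filter $\Phi$ on a set $W$, list the vector $\theta^{*,\Phi}$ with every choice of multiples of $\tau$ in $[0,1]$ on the coordinates in $W$. The list has size $(N/\zeta)^{O(k)}=(N/(\gamma_0\epsilon))^{O(k^2)}$.

For a type $i$ satisfying the hypothesis, take an isolating sequence $W$ that cannot be extended. No edge splits it. By Lemma 2, some listed vector is within $3\tau$ of $p^i$ on every edge.

The two live-edge graphs can then be coupled to differ with probability at most $3m\tau$. Their influence functions differ by at most $3mn\tau=\epsilon$ on every seed set. This last step is the bound of Chen et al. (2016), also used by Sharma et al. ∎

## References

Chen, S., and Moitra, A. 2019. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*.

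Chen, W.; Lin, T.; Tan, Z.; Zhao, M.; and Zhou, X. 2016. Robust influence maximization. *KDD*.

Feldman, J.; O'Donnell, R.; and Servedio, R. A. 2008. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing* 37(5).

Freund, Y.; Schapire, R. E.; Singer, Y.; and Warmuth, M. K. 1997. Using and combining predictors that specialize. *STOC*.

Golovin, D., and Krause, A. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42.

Gordon, S. L.; Mazaheri, B.; Rabani, Y.; and Schulman, L. J. 2021. Source identification for mixtures of product distributions. *COLT*.

Gordon, S. L.; Mazaheri, B.; Rabani, Y.; and Schulman, L. J. 2023. Causal inference despite limited global confounding via mixture models. *CLeaR*.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

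Hébert-Johnson, Ú.; Kim, M. P.; Reingold, O.; and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Hoffmann, J.; Basu, S.; Goel, S.; and Caramanis, C. 2020. Learning mixtures of graphs from epidemic cascades. *ICML*.

Kausik, C.; Tan, K.; and Tewari, A. 2023. Learning mixtures of Markov chains and MDPs. *ICML*.

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. *KDD*.

Narasimhan, H.; Parkes, D. C.; and Singer, Y. 2015. Learnability of influence in networks. *NeurIPS*.

Netrapalli, P., and Sanghavi, S. 2012. Learning the graph of epidemic cascades. *SIGMETRICS*.

Peeters, R. 1996. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* 16(3).

Sharma, K.; He, X.; Seo, S.; and Liu, Y. 2020. Network inference from a mixture of diffusion models for fake news mitigation. arXiv:2008.03450.

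Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Wen, Z.; Kveton, B.; Valko, M.; and Vaswani, S. 2017. Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*.
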